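# Fixed-Rate One-Bit Link Scheduling Needs Exponentially Many Blocks under Arbitrary Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) schedules $K$ interfering device-to-device (D2D) links from their ACK/NACK bits. We ask how long it must learn if it assumes only that the channel gains are independent. With fixed target rates, we prove that coming within a factor $\rho\ge2$ of the optimal sum-throughput takes $\exp(\Omega(K/(\rho\ln\rho)))$ fading blocks in the worst case, provided that $\rho\ln^2\rho$ is at most a small constant times $K$. The bound holds even if the BS knows all path losses and observes exact ACK probabilities. Exhaustive search inside one cluster at a time matches the exponent up to a factor $O(\ln\rho)$ whenever the optimum is not negligibly small. A constant fraction of the optimum therefore costs $2^{\Theta(K)}$ blocks. We then show that the barrier disappears if the BS may vary the rates. For polynomially bounded dynamic range and fixed accuracy, $K^{O(\ln K)}$ blocks with at most two active links suffice for near-optimal throughput.

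## I. Introduction

Channel state information is expensive to collect in a dense D2D network, while acknowledgments are sent anyway. A scheduler driven by acknowledgments has a second attraction: it measures throughput directly, so it appears to need no channel model.

Kim and Lee [1] proposed such a scheduler, BanditLinQ. It divides the links into clusters of size $K_c$, runs a bandit algorithm in each cluster at fixed target rates, and uses neither the topology nor the fading distributions. Their analysis has an initialization cost of $2^{K_c}$ and an exploration cost of $2^{K-K_c}$. For every cluster size, at least one of these is exponential in $K$.

This paper asks whether *any* scheduler with this feedback can be both scalable and free of assumptions on the fading distributions. The answer is no, even for independent fading and a very coarse approximation.

### A. Related Works

Known guarantees for learning from acknowledgments rely on a propagation model. Dinitz [2] and Ásgeirsson and Mitra [3] analyze no-regret learning under deterministic geometric path loss. Dams, Hoefer and Kesselheim [4] transfer non-fading algorithms to Rayleigh fading with a loss of $O(\log^*K)$, which Halldórsson and Tonoyan [5] reduce to a constant.

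The closest lower bound we know is due to Messana, Chen, Lodi and Ceselli [6]. They consider an unknown knapsack constraint on $K$ items, which is the form of one receiver's constraint without fading. They show that a deterministic $(1-\varepsilon)$-approximation needs $\Omega(K^{1/\varepsilon})$ feasibility queries. That bound is polynomial for each fixed accuracy. Ours is exponential for every constant factor and covers randomized policies.

Hiding a good set behind a function that looks symmetric is a standard technique for oracle lower bounds [7], [8]. The difficulty here is that the function must be the probability that a sum of independent gains stays below an independent threshold. We encode two counts in the digits of one sum and correct errors on successively finer grids, an idea reminiscent of Kolmogorov's superposition theorem [9].

Our upper bounds use the partition argument for hereditary problems [10], probing at random rates [11], and moment matching through polynomial approximation [12].

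### B. Contributions

- Our main result is a lower bound of $\exp(\Omega(K/(\rho\ln\rho)))$ blocks for a $\rho$-approximation at fixed rates, valid for $\rho\ge 2$ and $\rho\ln^2\rho\le cK$ (Theorem 1). The hard networks use three known fading laws. Only one binary label per transmitter is unknown.
- We compare this bound with cluster search (Theorem 2). For networks whose optimum is not negligibly small, this determines the exponent up to a constant for constant $\rho$, and up to $O(\ln\rho)$ throughout the range above.
- We show that variable-rate acknowledgments give near-optimal throughput after quasi-polynomially many blocks, for all independent fading laws with a known polynomial dynamic range (Theorem 3).

All results count fading blocks and place no limit on computation.

## II. System Model and Problem Statement

### A. Network and Channel Model

Let $X_k\ge0$ be the power of the desired signal at receiver $k$, and let $Y_{k\ell}\ge0$ be the power it receives from transmitter $\ell\ne k$. Both are normalized by the noise power. These gains are mutually independent and are redrawn independently in each block. Their laws are arbitrary and may differ from link to link.

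A schedule is a set $a\subseteq[K]$ of active links. Link $k$ has target rate $r_k$ and threshold $\theta_k=2^{r_k}-1$. An active receiver sends an ACK when its signal-to-interference-plus-noise ratio exceeds its threshold. At threshold $\theta$, this has probability

$$p_k(a,\theta)=\mathbb P\Big[X_k>\theta\Big(1+\sum_{\ell\in a\setminus\{k\}}Y_{k\ell}\Big)\Big].$$

As in [1], the utility is the ergodic sum-throughput

$$\mu(a)=\sum_{k\in a}r_k\,p_k(a,\theta_k),\qquad \mu^\star=\max_a\mu(a).$$

### B. Distribution-Free Link Scheduling Problem

A *fixed-rate policy* chooses each schedule from the earlier feedback, possibly at random. A *variable-rate policy* also chooses the rates in each block.

Write $r_{\max}=\max_kr_k$, and call a network *nondegenerate* if $\mu^\star\ge r_{\max}/K$. This excludes networks in which ACKs almost never occur. Let $N^\star(K,\rho)$ be the least $N$ with the following property: for every rate vector, there is a fixed-rate policy whose $N$th schedule has throughput at least $\mu^\star/\rho$ with probability at least $2/3$, in every nondegenerate network.

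## III. Link Scheduling with Fixed-Rate One-Bit Feedback

This section bounds $N^\star$ from both sides. We start with a lemma that produces two kinds of interferer. They are exactly interchangeable unless many of the first kind are active together with few of the second.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following holds. Let $A\ge2$, $L\ge C_0\ln A$ and $t\ge1$ be integers, and put $D=8^tL$. There exist laws $\nu_0,\nu_1$ on $[0,5]$ with equal means, a positive random variable $W$, and a function $f$ with the properties below. Here $F(i,n)$ is the probability that $W$ exceeds the sum of $i$ draws from $\nu_1$ and $n$ draws from $\nu_0$, all independent.*

1. *$F(i,n)=f(i+n)$ whenever $i+n<AD$ and $i\le D+n/(3L)$.*
2. *$(m+1)f(m)\le8D$ for all integers $m\ge0$.*
3. *$F(i,0)\ge1/30$ for all $i<AD$.*

*Proof:* See Appendix A.

Think of $\nu_0$ as a *bursty* interferer, which is usually harmless but occasionally destroys a packet, and of $\nu_1$ as a *steady* one. The tail of $W$ first decays geometrically and then flattens. While the tail is geometric, the two kinds reduce the ACK probability by the same factor. Once it flattens, further steady interferers cost almost nothing.

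This mechanism alone leaves a discrepancy that the BS could detect. Most of the proof is spent cancelling the discrepancy exactly while keeping the tail of $W$ monotone.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let all target rates equal $r>0$, let $\rho\ge2$ satisfy $\rho\ln^2\rho\le cK$, and put*

$$N_0=\exp\Big(\frac{cK}{\rho\ln\rho}\Big).$$

*There are a direct-link law and two cross-link laws $\nu_0,\nu_1$ of equal mean with the following property. For $S\subseteq[K]$, let $\mathcal N_S$ be the network with $Y_{k\ell}\sim\nu_1$ for $\ell\in S$ and $Y_{k\ell}\sim\nu_0$ otherwise. For every fixed-rate policy there is an $S$ such that, in $\mathcal N_S$, with probability at least $1-1/N_0$, each of the first $\lfloor N_0\rfloor$ schedules satisfies*

$$\mu(a)<\mu^\star/\rho .$$

*This holds even if the policy knows the three laws and is told $p_k(a,\theta_k)$ for all $k\in a$ after playing $a$. Every $\mathcal N_S$ is nondegenerate and has all gains at most $2^r(5K+1)$.*

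*Proof:* See Appendix B.

In particular, the expected time-averaged throughput stays below $(1/\rho+1/N_0)\mu^\star$ for $\lfloor N_0\rfloor$ blocks. The mean gains do not depend on $S$, so knowing every path loss does not help.

### A. Cluster Search

Split the links into $C$ clusters of size at most $K_c=\lceil K/C\rceil$. *Cluster search* plays every subset of every cluster equally often, keeping the other clusters silent. It returns the subset with the largest empirical throughput.

**Theorem 2.** *For $2\le\rho\le K$, cluster search with $C=\lfloor\rho/2\rfloor$ gives $N^\star(K,\rho)\le2^{4K/\rho}K^{O(1)}$. Hence, in the range of Theorem 1,*

$$\frac{cK}{\rho\ln\rho}\;\le\;\ln N^\star(K,\rho)\;\le\;\frac{3K}{\rho}+O(\ln K).$$

*Proof:* See Appendix C.

Thus $N^\star(K,\rho)=2^{\Theta(K)}$ for every constant $\rho\ge2$. At the other extreme, every policy limited to polynomially many blocks loses a factor $\Omega(K/\ln^2K)$ on some network. For comparison, activating only the best single link loses at most a factor $K$.

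**Remark 1 (Scope).** The laws in Theorem 1 are worst-case constructions that depend on $K$ and $\rho$. The theorem does not cover the parametric Nakagami and Rayleigh model simulated in [1]. For example, with Rayleigh direct links, $p_k(a,\theta)$ is a product of factors that can be measured with one or two active links. The theorem also does not contradict the regret bound of [1], which is itself exponential. It shows that a distribution-free guarantee must have such a cost.

## IV. Link Scheduling with Variable-Rate One-Bit Feedback

We now let the BS change the rates. Assume it knows a number $\Gamma\ge e$ with $X_k\le\Gamma$ and $1+Y_{k\ell}\le\Gamma$ almost surely, and put $R=\ln\Gamma$. The parameters $d$ and $\zeta$ below are set in Appendix D.

**Algorithm 1 (Rate probing).**

1. Estimate the ACK probability of each link $k$ to accuracy $\zeta$ in the following experiments:
   - schedule $\{k\}$ at each threshold $\Gamma^{-2}e^{i\varepsilon/4}\le\Gamma$, for $i=0,1,\dots$;
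   - schedules $\{k\}$ and $\{k,\ell\}$ at the random threshold $\Gamma u^{R/j}$, for every $\ell\neq k$ and $1\le j\le d$, with $u$ drawn uniformly from $(0,1)$ in each block.
2. Choose any network that obeys the bound $\Gamma$ and agrees with all estimates to within $\zeta$. Let $\hat p_k$ denote its ACK probabilities.
3. Choose $\hat a$ to maximize $\sum_{k\in a}r_k\hat p_k(a,e^{-\varepsilon/2}\theta_k)$, and transmit at rates $(1-\varepsilon)r_k$.

**Theorem 3.** *Assume the gains are independent and obey the bound $\Gamma$, and that $\theta_k\ge1/\Gamma$ for all $k$. For $\varepsilon,\eta\in(0,1/2)$, Algorithm 1 uses*

$$\Big(\frac{K\ln\Gamma}{\varepsilon\eta}\Big)^{O(\varepsilon^{-1}\ln\Gamma)}$$

*blocks. With probability at least $1-\eta$, its final sum-throughput is at least $(1-\varepsilon)\big(\mu^\star-2\eta\sum_kr_k\big)$.*

*Proof:* See Appendix D.

In a nondegenerate network, $\eta=\varepsilon/(2K^2)$ gives throughput at least $(1-\varepsilon)^2\mu^\star$. The algorithm uses its control of the rates both for probing and for the final back-off. For fixed $r$, the networks of Theorem 1 have $\Gamma=O(K)$, so the first two rows of Table I apply to the same networks.

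**Table I. Worst-case number of blocks for nondegenerate networks with independent fading.**

| Setting | Target | Blocks |
|---|---|---|
| Fixed rates | $\mu^\star/\rho$, constant $\rho\ge2$ | $2^{\Theta(K)}$ |
| Variable rates, $\Gamma=K^{O(1)}$ | $(1-\varepsilon)^2\mu^\star$, constant $\varepsilon$ | $K^{O(\ln K)}$ |
| Variable rates, $\Gamma=O(1)$ | $(1-\varepsilon)^2\mu^\star$, constant $\varepsilon$ | $K^{O(1)}$ |

## V. Conclusion

Under arbitrary independent fading, a scheduler that sees only fixed-rate acknowledgments needs exponentially many blocks to guarantee any constant fraction of the optimal throughput. Scalability therefore requires assumptions on the fading or richer experiments. Varying the rate is one sufficient experiment when the dynamic range is bounded. Whether the factor $\ln\rho$ between Theorems 1 and 2 can be removed remains open.

## VI. Appendix

### A. Proof for Lemma 1

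We construct the laws and a signed function $H$ in levels. At the end we add an exponential to $H$ to make it a tail probability.

*1) Parameters.* For $t\ge0$, put

$$L_t=8^tL,\quad M_t=AL_t,\quad \tau_t=2^{-t-2},\quad q_t=\tfrac18e^{-2\tau_t},\quad B_t=M_{t+1}^2/\tau_t,$$

$$\delta_t=e^{-\tau_t^2L_t/2}=e^{-2^tL/32}.$$

Starting from $\gamma_0=1/L$, $w_0=1/(2L)$ and $Z_0=40M_0^2$, define

$$\gamma_{t+1}=e^{-2\tau_t}\gamma_t,\qquad w_{t+1}=q_tw_t,\qquad Z_{t+1}=B_tZ_t .$$

Since $\sum_t\tau_t=1/2$, we have $\gamma_t\ge1/(3L)$ and $w_t\ge1/(6L_t)$.

Also, $\ln Z_{t+1}=O((t+1)^2\ln(AL))=O(2^t\ln(AL))$. For large $C_0$ this gives $\delta_tZ_{t+1}\le(400A)^{-2^t}$, and hence

$$\sum_{t\ge0}\delta_tZ_{t+1}\le\frac1{200A}.\tag{1}$$

In particular, $\Delta_t:=\sum_{u<t}\delta_u\le1/400$. Define the regions

$$\mathcal R_t=\{(i,n)\in\mathbb Z_{\ge0}^2:\ i+n<M_t,\ \ i\le L_t+\gamma_tn\}.$$

*2) A sampling estimate.* Let $i'\sim\mathrm{Bin}(i,q_t)$ and $n'\sim\mathrm{Bin}(n,q_t)$ be independent, and write $\tau=\tau_t$. If $i+n<M_{t+1}$, then Chernoff's bound and $e^\tau-1\le\tau e^\tau$ give

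$$\mathbb P[i'+n'\ge M_t]\le\exp\big(q_t\tau e^\tau M_{t+1}-\tau M_t\big)=e^{-\tau(1-e^{-\tau})M_t}\le\delta_t.\tag{2}$$

If $(i,n)\in\mathcal R_{t+1}$, we also use $1-e^{-\tau\gamma_t}\ge\tau\gamma_te^{-\tau}$ to get

$$\mathbb P[i'-\gamma_tn'>L_t]\le\exp\big(q_t\tau e^\tau(i-\gamma_{t+1}n)-\tau L_t\big)\le e^{-\tau(1-e^{-\tau})L_t}\le\delta_t .$$

Therefore

$$\mathbb P[(i',n')\notin\mathcal R_t]\le2\delta_t\qquad\text{for }(i,n)\in\mathcal R_{t+1}.\tag{3}$$

*3) The induction.* We build nonnegative integer random variables $U_t,V_t$ and a function $H_t:\mathbb Z_{\ge0}\to\mathbb R$ that vanishes at all $y\ge Z_t$. Let $I_t(i,n)$ be the sum of $i$ copies of $U_t$ and $n$ copies of $V_t$, all independent, and put $F_t(i,n)=\mathbb E H_t(I_t(i,n))$. We maintain three properties.

- **(P1)** $|F_t(i,n)-(1-w_t)^{i+n}|\le\delta_t$ on $\mathcal R_t$, and the left side is zero if $t\ge1$.
- **(P2)** $|H_t|\le1+14\Delta_t\le2$, and $F_t(i,0)\ge\frac14-17\Delta_t\ge\frac15$ for $i<M_t$.
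- **(P3)** Each of $U_t$, $V_t$, $M_t\mathbb EU_t$ and $M_t\mathbb EV_t$ is at most $\frac{Z_t}{40}(1+\sum_{u<t}\tau_u)\le\frac{Z_t}{20}$.

*Base.* Let $U_0=1$. Let $V_0=M_0$ with probability $w_0$, and $V_0=0$ otherwise. Put

$$H_0(y)=(1-w_0)^{\min(y,2L)}\,\mathbf 1\{y<M_0\}.$$

Then $F_0(i,n)=(1-w_0)^{n+\min(i,2L)}$ for $i<M_0$. The error in (P1) is zero if $i\le2L$. If $i>2L$ and $(i,n)\in\mathcal R_0$, then $n>L^2$, so both terms lie in $[0,e^{-L/2}]$ and the error is at most $\delta_0$. Property (P2) follows from $(1-w_0)^{2L}\ge1/4$, and (P3) from $U_0,V_0\le M_0$.

*Step.* Write $M=M_{t+1}$ and $B=B_t$. With an independent $\xi\sim\mathrm{Bernoulli}(q_t)$, set

$$U_{t+1}=B\xi U_t+1,\qquad V_{t+1}=B\xi V_t+M .$$

Property (P3) is preserved because $q_tM\le M_t$ and $M^2=\tau_tB\le\tau_tZ_{t+1}/40$. In distribution,

$$I_{t+1}(i,n)=B\,I'+(i+Mn),\qquad I'=I_t(i',n').$$

For $i+n<M$, the low-order part $i+Mn$ is less than $M^2$ and determines $(i,n)$. Moreover, $\mathbb EI'\le Z_t/20$ by (P3), so $\mathbb P[I'<Z_t]\ge1/2$.

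For $(i,n)\in\mathcal R_{t+1}$, define the correction

$$g(i+Mn)=\frac{(1-w_{t+1})^{i+n}-\mathbb EF_t(i',n')}{\mathbb P[I'<Z_t]},$$

and put $g=0$ elsewhere. Since $\mathbb E(1-w_t)^{i'+n'}=(1-w_{t+1})^{i+n}$, properties (P1), (P2) and (3) bound the numerator in absolute value by $\delta_t+3\cdot2\delta_t$. Hence $|g|\le14\delta_t$.

Now set

$$H_{t+1}(By+z)=H_t(y)+g(z)\qquad(0\le y<Z_t,\ \ 0\le z\le M^2).$$

Set $H_{t+1}=0$ from $BZ_t$ onward, and interpolate linearly across each gap $[By+M^2,B(y+1)]$. For $i+n<M$, the sum $I_{t+1}(i,n)$ never lands inside a gap, so

$$F_{t+1}(i,n)=\mathbb EF_t(i',n')+g(i+Mn)\,\mathbb P[I'<Z_t].\tag{4}$$

This proves (P1) with zero error. The supremum of $|H_t|$ grows by at most $14\delta_t$. By (2) and (4), the lower bound on $F_t(i,0)$ falls by at most $3\delta_t+14\delta_t$. This proves (P2).

*4) Upward slope.* Let $\lambda_t=\sup_y(H_t(y+1)-H_t(y))\ge0$, so that $\lambda_0=0$. Outside the gaps, an increment of $H_{t+1}$ is at most $28\delta_t$. A gap has length $(1-\tau_t)B$, and $H_{t+1}$ rises across it by at most $\lambda_t+28\delta_t$. Thus

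$$\lambda_{t+1}Z_{t+1}\le\frac{\lambda_tZ_t}{1-\tau_t}+28\,\delta_tZ_{t+1}.$$

Since $\prod_t(1-\tau_t)\ge1/2$, inequality (1) gives

$$\lambda_tZ_t\le\frac{56}{200A}<\frac1{eA}.\tag{5}$$

*5) The fading laws.* Fix the level $t\ge1$ of the lemma, and from now on write $M=M_t=AD$. Put $U=U_t/Z_t$ and $V=V_t/Z_t$. Let $H$ be the piecewise linear function with $H(y/Z_t)=H_t(y)$ for integers $y\ge0$.

Then $H(0)=1$ by (P1), $H$ vanishes on $[1,\infty)$, and its slopes are at most $1/(eA)$ by (5). So

$$G(y)=\frac{A\,H(y)+e^{-y}}{A+1}$$

is continuous and nonincreasing from $1$ to $0$. Define $W$ by $\mathbb P[W>y]=G(y)$.

It remains to make the exponential term treat both kinds of interferer alike. Let $\nu_1$ be the law that draws $U$ with probability $1-1/M$ and a variable $J_1$ otherwise. Define $\nu_0$ in the same way from $V$ and $J_0$. The variables $J_0,J_1$ take the values $(1,3,5)$ with respective probabilities

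$$\big(\tfrac14,\ \tfrac12,\ \tfrac14\big)\qquad\text{and}\qquad\big(\tfrac14+x_1,\ \tfrac12-x_1-x_2,\ \tfrac14+x_2\big).$$

The two laws have the same mean and the same value $\varphi$ of $\mathbb Ee^{-Y}$ if

$$2(x_2-x_1)=(M-1)(\mathbb EV-\mathbb EU),$$

$$(e^{-1}-e^{-3})x_1-(e^{-3}-e^{-5})x_2=(M-1)(\mathbb Ee^{-V}-\mathbb Ee^{-U}).$$

By (P3), both right sides are at most $1/20$ in absolute value. The solution has $|x_1|<0.19$ and $|x_2|<0.22$, so it defines a valid law. Both laws are supported in $[0,5]$, and $J_0\ge1$ gives $\varphi\le1-1/(2M)$.

Any occurrence of $J_0$ or $J_1$ makes $H$ vanish. With $m=i+n$, we therefore have

$$F(i,n)=\frac{A(1-1/M)^mF_t(i,n)+\varphi^m}{A+1}.$$

By (P1) and $\gamma_t\ge1/(3L)$, property 1 holds with

$$f(m)=\frac{A(1-1/M)^m(1-w_t)^m+\varphi^m}{A+1}.$$

The inequality $(m+1)(1-x)^m\le1/x$ for $0<x\le1$ gives $(m+1)f(m)\le1/w_t+2M/A\le8D$, which is property 2. For $i<M$, (P2) gives $F(i,0)\ge\frac23\cdot\frac14\cdot\frac15=\frac1{30}$, which is property 3. ∎

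### B. Proof for Theorem 1

Put $L=\lceil C_1\ln\rho\rceil$ and $A=\lceil32000L\rho\rceil$, where the absolute constant $C_1$ is large enough that $L\ge C_0\ln A$. Let $t$ be the largest integer with

$$D=8^tL\le\frac{K}{4000L\rho}.$$

Then $AD\ge K$. If $c$ is small enough, then also $t\ge1$ and $N_0\le e^{D/12}$.

Apply Lemma 1, and give each $X_k$ the law of $(2^r-1)(1+\min(W,5K))$. The total interference is below $5K$, so a receiver with $i$ active interferers in $S$ and $n$ outside $S$ has ACK probability $F(i,n)$. A link that transmits alone always succeeds, so $\mu^\star\ge r$.

Call a schedule $a$ *revealing* if

$$|a\cap S|>\frac D2+\frac{|a\setminus S|}{3L}.$$

If $a$ is not revealing, property 1 applies to every active receiver. The ACKs are then independent with common probability $f(|a|-1)$, and property 2 gives $\mu(a)\le8rD$. On the other hand, if $|S|\ge K/(16L)$, property 3 gives

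$$\mu^\star\ge\mu(S)\ge\frac{rK}{480L}>8rD\rho.\tag{6}$$

Now draw $S$ by including each link independently with probability $1/(8L)$. Chebyshev's inequality gives $\mathbb P[|S|\ge K/(16L)]\ge1/2$. A revealing schedule has $|a\cap S|>3D/8+|a|/(4L)$. For a fixed $a$, we have $\mathbb Ee^{|a\cap S|}\le e^{|a|/(4L)}$, so $a$ is revealing with probability at most $e^{-D/3}$.

Run the policy on artificial feedback, in which the active links acknowledge independently with probability $f(|a|-1)$. If the policy is told exact probabilities, report this value. The artificial run is independent of $S$. Its first $\lfloor N_0\rfloor$ schedules therefore include a revealing one with probability at most $N_0e^{-D/3}$.

The real run can be coupled to agree with the artificial run up to and including the first revealing schedule. Averaging over $S$ yields a set with $|S|\ge K/(16L)$ for which the probability of a revealing schedule in that period is at most

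$$2N_0e^{-D/3}\le2e^{-D/4}\le e^{-D/12}\le1/N_0 .$$

For this set, (6) shows that every other schedule has $\mu(a)<\mu^\star/\rho$. ∎

### C. Proof for Theorem 2

Silencing a transmitter cannot lower another link's ACK probability. Hence $\mu(a)\le\sum_{j=1}^C\mu(a\cap\mathcal C_j)$ for clusters $\mathcal C_1,\dots,\mathcal C_C$. Some subset of one cluster therefore has throughput at least $\mu^\star/C\ge2\mu^\star/\rho$.

There are at most $C2^{K_c}$ candidates, and $K_c\le4K/\rho+1$. By Hoeffding's inequality, $K^{O(1)}$ plays of each estimate all their throughputs to within $r_{\max}/(2K\rho)$, with probability at least $2/3$. In a nondegenerate network this error is at most $\mu^\star/(2\rho)$, so the empirical winner has throughput at least $\mu^\star/\rho$.

The lower bound follows from Theorem 1, since $N_0\ge\rho\ge2$. ∎

### D. Proof for Theorem 3

We use Bernstein's theorem [13, Thm. 8.2]. Consider an interval of half-length $b$ and the ellipse with foci at its endpoints and semiaxes $b\cosh\alpha$ and $b\sinh\alpha$. If a function is analytic and bounded by $Q$ inside the ellipse, then some polynomial of degree at most $d$ approximates it on the interval to within $2Qe^{-\alpha d}/(e^\alpha-1)$.

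Set

$$\alpha=\frac{\varepsilon}{8R},\qquad d=\Big\lceil\frac1\alpha\ln\frac{128K}{\eta^2\alpha}\Big\rceil,\qquad\zeta=e^{-C_2d},$$

where $C_2$ is a large absolute constant. There are $O(K^2d)$ experiments. By Hoeffding's inequality, $e^{O(d)}$ blocks make all estimates $\zeta$-accurate with probability at least $1-\eta$. This is the stated number of blocks. On this event Step 2 is feasible, and the chosen and true networks agree to within $2\zeta$ in every experiment.

We claim that any two networks obeying the bound $\Gamma$ and agreeing in this way satisfy

$$p_k(a,\theta)\le p'_k(a,e^{-\varepsilon/2}\theta)+\eta\qquad\text{for all }k\in a\text{ and }\theta\ge e^{-\varepsilon/2}/\Gamma,\tag{7}$$

where primes refer to the second network. Fix $k$ and omit it from the notation. If $\mathbb P[X>\Gamma^{-2}]\le\eta$, then (7) is immediate, so assume otherwise.

*1) Moments.* Put $\tilde X=(X/\Gamma)^{1/R}\in[0,1]$ and $\tilde Y_\ell=(1+Y_\ell)^{-1/R}\in[1/e,1]$. The random-threshold experiments have ACK probabilities $\mathbb E\tilde X^j$ and $\mathbb E\tilde X^j\,\mathbb E\tilde Y_\ell^j$. Since $\mathbb E\tilde X^j\ge\eta e^{-3j}$,

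$$\big|\mathbb E\tilde Y_\ell^j-\mathbb E(\tilde Y'_\ell)^j\big|\le4\zeta e^{3d}/\eta\qquad(j\le d).\tag{8}$$

*2) Smoothing.* Let $h(s)=\mathbb P[X>\theta e^s]$ and $\Psi(s)=\mathbb Eh(s-\varepsilon/8+\sigma\chi)$. Here $\chi$ is standard normal, and $\sigma$ is defined by $(\varepsilon/8)^2/(2\sigma^2)=\ln(8/\eta)$. Since $h$ is nonincreasing,

$$h(s)-\eta/8\le\Psi(s)\le h(s-\varepsilon/4)+\eta/8.\tag{9}$$

As a Gaussian convolution, $\Psi$ is entire and satisfies $|\Psi(s)|\le e^{(\operatorname{Im}s)^2/(2\sigma^2)}\le8/\eta$ for $|\operatorname{Im}s|\le\varepsilon/8$.

*3) Replacement.* In $I=1+\sum_{\ell\in a\setminus\{k\}}Y_\ell$, replace each $Y_\ell$ by $Y'_\ell$ in turn, ending at $I'$. Given the sum $y\ge0$ of the other gains, $\Psi(\ln I)$ equals $\psi(\tilde Y_\ell)$, where

$$\psi(v)=\Psi\big(\ln(y+v^{-R})\big).$$

In the sector $|\arg v|<\alpha$, we have $|\arg(y+v^{-R})|<\varepsilon/8$. So $\psi$ is analytic and bounded by $8/\eta$ there. The ellipse for $[1/e,1]$ has $\operatorname{Re}v>1/3$ and $|\operatorname{Im}v|<\alpha/3$, so it lies in this sector.

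Bernstein's theorem gives a polynomial of degree at most $d$ within $\eta/(8K)$ of $\psi$ on $[1/e,1]$. The polynomial is bounded by $2$ on that interval. Its Chebyshev expansion then shows that its monomial coefficients have absolute sum $e^{O(d)}$. By (8), for large $C_2$ each replacement changes $\mathbb E\Psi(\ln I)$ by at most $\eta/(2K)$. Together with (9), this gives

$$p(a,\theta)\le\mathbb P[X>e^{-\varepsilon/4}\theta I']+3\eta/4 .$$

The fixed-threshold experiments give $\mathbb P[X>x]\le\mathbb P[X'>e^{-\varepsilon/4}x]+2\zeta$ for all $x\ge\Gamma^{-2}$. Taking $x=e^{-\varepsilon/4}\theta I'$ and using $2\zeta\le\eta/4$ proves (7).

*4) Throughput.* Applying (7) in both directions yields

$$p_k(a,\theta_k)-\eta\le\hat p_k(a,e^{-\varepsilon/2}\theta_k)\le p_k(a,e^{-\varepsilon}\theta_k)+\eta .$$

The choice of $\hat a$ therefore gives $\sum_{k\in\hat a}r_kp_k(\hat a,e^{-\varepsilon}\theta_k)\ge\mu^\star-2\eta\sum_kr_k$. By convexity, $2^{(1-\varepsilon)r_k}-1\le(1-\varepsilon)\theta_k\le e^{-\varepsilon}\theta_k$. The reduced rates thus succeed with at least these probabilities, which proves the theorem. ∎
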